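# Linear Reductions of the Monotone 2-Matching Polytope to b-Matching Polytopes Need Quadratically Many Nodes

Claude

*Autonomous unpublished manuscript*

Abstract: *Tutte's construction represents the convex hull of the 0-1 2-matchings of $K_n$ as an affine image of a face of an uncapacitated b-matching polytope. It spends new nodes on every edge. We show that every such representation on a simple graph has $\Omega(n^2)$ nodes, for every b and every affine map. If the map has nonnegative integer coefficients in the edge variables and degree slacks, the least number of nodes is $\binom n2+O(n)$, and it is $n^2+O(n)$ for $b=1$.*

## 1. Introduction and Notation

A standard way to treat a matching problem is to transform it into a simpler one on a larger graph (see [1], [10], [11], [12]). Grötschel [6] determined the facets of the monotone 2-matching polytope $\tilde Q^n_{2M}$ of the complete graph. He remarked that Pulleyblank's results [7] on b-matchings, whose edges have no capacities, do not apply to 0-1 variables. Cook and Pulleyblank [2] later settled the facet question for general graphs.

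In this note we measure the distance between the two settings. Tutte's construction [11] removes the capacities $x_e\le1$, but raises the number of nodes from $n$ to about $n^2$. We show in Theorem 16 that every linear reduction to b-matchings in a simple graph has quadratic size. For subtraction-free reductions, defined below, the classical construction is optimal up to $O(n)$ nodes.

Comparing dimensions gives a lower bound of $n$ nodes, and we know of no earlier superlinear bound. Rothvoss's bound [8] on extended formulations counts inequalities, of which a matching polytope on $O(n)$ nodes already has exponentially many. The closest work is that of Fiorini and Pashkovich [5], who prove lower bounds for projections of uncapacitated $s$-$t$ flow polyhedra.

Graphs are simple unless stated otherwise. We write $K_n=[V,E]$ and $m=\binom n2$. The set of edges with exactly one end in $W$ is $\omega(W)$, and $x(F):=\sum_{e\in F}x_e$. An edge set is a *2-matching* if it meets every node at most twice, and a *2-factor* if it meets every node exactly twice. $\tilde Q^n_{2M}$ is the convex hull of the incidence vectors of the 2-matchings of $K_n$.

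For $y\in\mathbb R^E$ let $\partial y:=(y(\omega(v)))_{v\in V}$. A vector $y\ge0$ *touches* the nodes in the support $\operatorname{supp}\partial y$. The unit vector of a node $u$ is $1_u$, and $1_{\{u,v\}}:=1_u+1_v$.

Let $H=[U,A]$ be a graph with positive integers $b_i$, $i\in U$. A *b-matching* is a vector $z\in\mathbb Z_+^A$ with $z(\omega(i))\le b_i$ for all $i$. It is *perfect* if equality holds throughout. The convex hull of the b-matchings is $P(H,b)$.

A *reduction* consists of $H$, $b$, a face $\Phi$ of $P(H,b)$ and an affine map $\pi$ with
$$\pi(\Phi)=\tilde Q^n_{2M}.$$
It is *subtraction-free* if every coordinate $\pi_e$ is a nonnegative integer combination of the variables $z_a$ and the slacks $b_i-z(\omega(i))$.

We use three known results (see [10]).

(F1) (Edmonds [3]) Call $W\subseteq U$ *odd* if $b(W)$ is odd. The convex hull of the perfect b-matchings is given by $z\ge0$, the degree equations, and $z(\omega(W))\ge1$ for all odd $W$. Parallel edges are allowed here. In bipartite graphs the odd set inequalities are redundant.

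(F2) Let a bipartite graph with sides $D^+,D^-$ have a matching covering $D^-$. The subsets of $D^+$ that are avoided by some such matching are the independent sets of a matroid.

(F3) (Matroid intersection) Let the sides of a bipartite graph carry matroids with rank functions $r,r'$. The largest size of a matching whose two sets of ends are independent equals the minimum of $r(S)+r'(S')$ over all node covers $(S,S')$.

## 2. Two constructions

The first construction is a variant of those of Tutte [11] and Wagner [12].

**Proposition 1**

*For $n\ge3$ there is a subtraction-free reduction with $|U|=m+2n$ and $b(U)=2m+2n$. There is also one with $b=1$ and $|U|=2m+2n$.*

**Proof**

Orient $K_n$ so that all out-degrees are positive. For $u\in V$ take a node $u$ with $b=2$ and a node $u^*$ whose $b$ is the out-degree of $u$, and join them. For an edge $e$ from $u$ to $v$ take a node $t_e$ with $b=1$, and join it to $u^*$ and $v$.

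Let $\Phi$ be the face on which all nodes $u^*$ and $t_e$ are saturated, and put $x_e:=z_{t_ev}$. Then $z_{uu^*}$ is the sum of $x_e$ over the edges leaving $u$, so the constraint at $u$ reads $x(\omega(u))\le2$. For the second statement split every node $i$ into $b_i$ copies. □

If the image only has to approximate the polytope, far fewer nodes suffice.

**Proposition 2**

*For $n\ge3$ and $0<\delta<1$ there are $H,b,\Phi,\pi$ with $|U|=O(\delta^{-2}n\log n)$ and $(1-\delta)\tilde Q^n_{2M}\subseteq\pi(\Phi)\subseteq\tilde Q^n_{2M}$.*

**Proof**

By Chernoff's bound there are $O(\delta^{-1}\log n)$ colourings of $V$ with $\lceil2/\delta\rceil$ colours such that any two nodes agree in at most a $\delta$-fraction of them. For each colouring use the construction above, with one change: edges with the same tail $u$ and equally coloured heads share one node $t$, and $b_{u^*}$ is the number of these nodes. This represents the 2-matchings in which no two edges share such a node.

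Take the disjoint union of these graphs and average the maps. Each edge of a given 2-matching has to be dropped for at most a $\delta$-fraction of the colourings. Since the image is monotone, the claim follows. □

## 3. Labels and potentials

We now fix a reduction. Throughout, $n$ is large and the constants in $O(\cdot)$ are absolute. We treat two cases together.

(I) The reduction is arbitrary and $|U|\le\varepsilon n^2$ for a small constant $\varepsilon>0$. We derive a contradiction.

(II) The reduction is subtraction-free and $|U|\le n^2$.

Add a triangle of *auxiliary* nodes $\rho,\rho',\rho''$, each with b-value $b(U)$, and join $\rho$ to all old nodes. Every b-matching extends uniquely and affinely to a perfect one, in which the edges $\{i,\rho\}$ carry the slacks. So we regard $\Phi$ as a face of a perfect b-matching polytope. An odd set $W$ is *tight* on a face if $s_W:=z(\omega(W))-1$ vanishes there.

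For flow polyhedra the projection can always be made nonnegative [5]. Here this costs some edges.

**Lemma 3**

*There is a set $E_0\subseteq E$ with $|E_0|\le2|U|$ such that, on the face $\Phi_0:=\{z\in\Phi\mid\pi_e(z)=0\ \forall e\in E_0\}$, every $\pi_e$ is a nonnegative linear combination of the $z_a$.*

**Proof**

We maintain $E_0$ and a laminar family of odd sets that avoid $\rho$ and are tight on $\Phi_0$. Both are initially empty. By (F1) and Farkas' lemma, $\pi_e$ equals on $\Phi_0$ a nonnegative combination of the $z_a$, of slacks $s_W$ with $\rho\notin W$, and of the constant $1=z(\omega(\rho))/b_\rho$.

Suppose such a $W$ crosses a member $W'$ of the family. One of the pairs $(W\cap W',W\cup W')$ and $(W-W',W'-W)$ consists of odd sets $W_1,W_2$. On $\Phi_0$ we then have
$$s_W=s_W+s_{W'}=s_{W_1}+s_{W_2}+2z(A')$$
for some $A'\subseteq A$. As usual in uncrossing, $W_1$ and $W_2$ cross fewer members than $W$ does. Hence we may assume that no set occurring in the combination crosses a member.

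If for some $e$ a set $W$ outside the family occurs with positive coefficient, add $e$ to $E_0$. This makes $W$ tight, and we add $W$ to the family. A laminar family has at most $2|U|$ members. □

In case (I), delete $E_0$ from $K_n$, together with the $O(\varepsilon n)$ nodes that lose more than $n/400$ edges. Keep the edges between two halves of the remaining node set. In both cases delete at most three more nodes, so that their number is divisible by 4.

Call the resulting graph $G=[V,E]$, and from now on let $n=|V|$. Replace $\Phi$ by the face that is mapped onto the convex hull of the 2-factors of $G$. Delete the edges of $H$ that vanish on it. We then have
$$\pi(z)=\sum_{a\in A}z_a\lambda_a,\qquad\lambda_a\in\mathbb R_+^E,$$
and we call $\lambda_a$ the *label* of $a$. The two cases now read:

(I) $G$ is bipartite with sides of size $n/2$, each node misses at most $n/200$ nodes of the other side, and $|U|=O(\varepsilon n^2)$.

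(II) $G$ is complete, the labels are integral, and $|U|=O(n^2)$.

A *lift* of a 2-factor $X$ is an integral point of $\Phi$ that is mapped to the incidence vector of $X$. Every 2-factor has a lift, and the labels used by a lift are supported in $X$.

Next we shrink tight sets, in the manner of [4]. Let $\mathcal L$ be a maximal laminar family of tight sets avoiding $\rho$, and let $W\in\mathcal L\cup\{U\}$. The *parts* for $W$ are the maximal members of $\mathcal L$ properly contained in $W$, and also $U-W$ if it is nonempty. A *filling* of a part $W'$ for $a\in\omega(W')$ is the restriction, to the edges inside $W'$, of an integral $z\in\Phi$ with $z_a=1$.

Shrink every part to a node with $b=1$. Replace each remaining edge by parallel copies, one for each choice of fillings at its ends, and add the labels of these fillings to the label of the copy. Call the result $H_W$. A perfect b-matching of $H_W$ expands to one of $H$ with the same total label, and every integral point of $\Phi$ arises in this way.

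**Lemma 4**

*a) Every such expansion lies in $\Phi$.*

*b) The degree vector of the total label of a filling depends only on $W'$ and $a$.*

*c) There are potentials $p_i\in\mathbb R^V$ such that $\partial\lambda_a=p_i+p_j$ for every edge $a$ of $H_W$ with ends $i,j$.*

**Proof**

Let $z^*$ be the mean of the uniform distribution on the integral points of $\Phi$. It is positive on all edges. Consider an odd set of the shrunken graph that is tight at $z^*$. Its expansion, or the complement, belongs to $\mathcal L$ by maximality. Its inequality is therefore a degree equation.

By (F1), the image of $z^*$ lies in the relative interior of the perfect b-matching polytope of the shrunken graph. Moreover, the degree equations define the affine hull of this polytope.

Write the image of $z^*$ as the mean of a distribution with positive weight on every perfect b-matching. Fill each part independently, using the uniform distribution conditioned on the edge that leaves the part. The expansion has mean $z^*$. As $\Phi$ is a face, all outcomes lie in $\Phi$, which proves a).

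The vector $\partial\pi$ is constant on $\Phi$. Exchanging one filling gives b). Thus $\partial\pi$ is a linear function on the shrunken graph that is constant on the solutions of the degree equations. It is therefore a combination of their left-hand sides, which is c). □

## 4. Generic 2-factors

A *square* is a cycle of length 4. A *tiling* is a partition of a node set into squares. The following exchange argument is that of Sauer and Spencer [9].

**Lemma 5**

*Let $G'$ be bipartite with sides of the same even size, at least $n/4$, and let each node miss at most $\Delta\le n/100$ nodes of the other side. A tiling of the complete bipartite graph with $j$ edges outside $G'$ can be turned into a tiling of $G'$ by at most $j$ exchanges of two nodes.*

**Proof**

Fix a node $v$. For all but at most $4\Delta$ nodes $v'$ on its side, exchanging $v$ and $v'$ puts the four tiling edges at these two nodes into $G'$. Apply this to an end of a missing edge. □

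In case (II), fix a partition of $V$ into two equal sides. In both cases take a template of $n/4$ disjoint squares with alternating sides. Choose uniformly a side-preserving placement of $V$ on the template in which all edges belong to $G$. We call the result the *random factor*.

A node of $S\subseteq V$ is *lonely* in a 2-factor $X$ if it has no $X$-neighbour in $S$. Put $k:=2100$.

**Lemma 6**

*The random factor has the following properties.*

*a) It contains a given edge with probability at most $6/n$, and two given edges with probability $O(n^{-2})$.*

*b) If $k<|S|\le n/10$, then $S$ has more than 2000 lonely nodes with probability $1-O(n^{-7})$.*

**Proof**

Condition on the positions of at most $\sqrt n$ nodes. If a further node $v$ occupies a given position, it has at least $n/3$ admissible exchanges, as in Lemma 5. The new placement determines the old placement and the exchange. So $v$ occupies that position with probability at most $3/n$. This gives a).

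Let $s=|S|\le\sqrt n$, and expose the nodes of $S$ one by one. If at most 2000 are lonely, then at least $(s-2000)/4$ land next to an earlier one. This has probability at most $2^s(6s/n)^{(s-2000)/4}=O(n^{-7})$.

If $s>\sqrt n$, expose the square through a new node of $S$, and do so $\lfloor\sqrt n/4\rfloor$ times. Each time that node is lonely with conditional probability at least $0.4$. Chernoff's bound gives b). □

Let $\mathcal S$ consist of those of the following sets that have more than $k$ and at most $n/10$ nodes:

- the supports of the degree vectors in Lemma 4b), for all $W$;
- the supports of the vectors $p_i+p_j$, for all $W$ and all nodes $i,j$ of $H_W$;
- for every $a\in A$ whose label touches more than $k$ nodes, one union of edges of $\operatorname{supp}\lambda_a$ that has $k+1$ or $k+2$ nodes.

A 2-factor is *generic* if every member of $\mathcal S$ has a lonely node. Since $|\mathcal S|=O(n^6)$, the random factor is generic with probability $1-o(1)$. If $y\ge0$ is supported in $X$, then $\operatorname{supp}\partial y$ has no lonely node in $X$.

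Call $W\in\mathcal L\cup\{U\}$ *heavy* if, in some lift of a generic 2-factor, the labels inside $W$ touch more than $n/10$ nodes. The set $U$ is heavy. Fix a minimal heavy set $W$, and let $H^*$ be $H_W$ without the node for $U-W$.

A lift induces a b-matching of $H^*$ that is either perfect or lacks one unit at one node, the *gap*. In a lift of a generic 2-factor, each original label touches at most $k$ nodes. By the minimality of $W$, so does each filling inside $W$. Hence each label used in $H^*$ touches at most $3k$ nodes.

A node set $D$ of $H^*$ is *closed* in an integral $z\in\Phi$ if $z$ restricts to a perfect b-matching of $D$. Lemma 4a) and the inequality $x_e\le1$ give the following rule.

(1) *If $\pi_e(z)=1$ and $D$ is closed in $z$, then no perfect b-matching of $D$ puts more label weight on $e$ than $z$ does inside $D$.*

## 5. Node gadgets

We now find in $H^*$ a separate gadget for almost every node of $G$. For $s\ne0$ let $U_s$ be the set of nodes of $H^*$ with potential $s$, and put
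$$\mu(s):=b(U_s)-b(U_{-s}),\qquad T:=\{s\mid\mu(s)>0\}.$$

Let $z$ be a lift of a generic 2-factor. Regard each edge $a$ of $H^*$ with nonzero label as $z_a$ separate edges with two ends each. Regard the gap as one more end. An edge with label 0 joins opposite potentials, so $U_s$ contains $\mu(s)$ more ends than $U_{-s}$. Pair as many ends in $U_s$ as possible with ends in $U_{-s}$. Then exactly $\mu(t)$ unpaired ends have potential $t\in T$, and all other unpaired ends have potential 0.

The pairing links the edges into *chains*. Let a chain have edges $a_1,a_2,\dots$, where $a_l$ has ends $i_l,j_l$ and $p_{i_{l+1}}=-p_{j_l}$. With $t=p_{i_1}$, Lemma 4c) gives
$$(2)\qquad d_l:=\partial\lambda_{a_1}+\dots+\partial\lambda_{a_l}=t+p_{j_l}=t-p_{i_{l+1}}.$$
Since $d_l\ne0$ for $l\ge1$, no chain closes up.

If there is a gap, one *exceptional* chain, possibly without edges, leads from an unpaired end to the gap. We count the gap as its last node. Every other chain is *ordinary*: it joins unpaired ends with potentials $t,t'\in T\cup\{0\}$, and its degree vector is $t+t'$.

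Induction on $l$ shows that
$$(3)\qquad|\operatorname{supp}d_l|\le k.$$
Indeed, the next support has at most $4k$ nodes and no lonely node, so by genericity it has at most $k$ nodes.

In case (I) we have $|T|=O(\varepsilon n^2)$. In case (II) a lift has at most $n$ labelled edges, so $|T|\le2n+1$. Define
$$L(t):=\{e\in E\mid\theta1_e-t\in T\cup\{0\}\text{ for some }\theta>0\}.$$

**Lemma 7**

*All but at most two $t\in T$ satisfy $|L(t)|\ge n/24$.*

**Proof**

Let $|L(t)|<n/24$, and lift the random factor $X$. If $X$ is generic and an ordinary chain ends at $t$, then one of two events occurs:

- $X$ meets $L(t)$;
- for some $t'\in T\cup\{0\}$, the set $\operatorname{supp}(t+t')$ has at most $k$ nodes and contains two edges of $X$.

By Lemma 6a) their probabilities are at most $1/4$ and $O(|T|/n^2)\le1/4$. So the exceptional chain starts at $t$ with probability greater than $1/3$. This can hold for at most two $t$. □

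Join $t,t'\in T$ if $|\operatorname{supp}(t+t')|\le k$, and call the connected components *classes*. The nonzero ends of an ordinary chain lie in a single class.

**Lemma 8**

*In some lift of a generic 2-factor, the ordinary chains of one class touch at least $n/25$ nodes.*

**Proof**

For a class $\mathcal C$ put $d^{\mathcal C}:=\sum_{t\in\mathcal C}\mu(t)t$. Unless the exceptional chain starts in $\mathcal C$, this is the total degree vector of the chains of $\mathcal C$, and it is nonzero.

At most one class has $0<|\operatorname{supp}d^{\mathcal C}|\le n/10$. Otherwise Lemma 6 gives a generic 2-factor in which two such supports have lonely nodes, and the exceptional chain would have to start in both classes.

Take a lift showing that $W$ is heavy. Apart from the exceptional chain and the filling at the gap, all labels inside $W$ lie on ordinary chains. These therefore touch more than $n/10-2k$ nodes. Either the ordinary chains of one class touch more than $n/10$ nodes, or there are at most two classes. □

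Fix $h$ in such a class.

**Lemma 9**

*There is a set $Z\subseteq V$ with $|Z|=O(1+|T|/n)$ that has the following properties, where a bar denotes restriction to $V-Z$.*

*(i) Either $\bar h=0$ or $|\operatorname{supp}\bar h|>k+2$.*

*(ii) For $t\in T$, each vector $\bar t\pm\bar h$ has at most one or more than $k+2$ nonzero entries.*

**Proof**

Start with $Z=\emptyset$. As long as some vector violates (i) or (ii), add its remaining support to $Z$. At most five steps are caused by (i) or by the exceptions in Lemma 7.

Consider the other steps with a fixed sign $\sigma$. Let them be caused by $t_l+\sigma h$ and add the blocks $Z_l$, for $l=1,\dots,q$. For $e\in L(t_l)$ with $e\ne Z_l$, choose $t'=\theta1_e-t_l\in T\cup\{0\}$. The support of
$$t'-\sigma h=\theta1_e-(t_l+\sigma h)$$
meets $Z_l$, and it meets at most two later blocks. So $t'$ leaves at most three possibilities for $l$, and $t'$ and $l$ determine $e$. Hence $q(n/24-1)\le3(|T|+1)$. □

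Call $s\in\mathbb R^V$ *central* if $\bar s=\pm\bar h+[s]$ for a vector $[s]$ with at most one nonzero entry. By (i), $[s]$ is unique, and $[0]=0$ if 0 is central. Lemma 9 implies:

(4) *Let $s$ be central, and let $s'$ be central or belong to $T\cup\{0\}$. If $|\operatorname{supp}(s\pm s')|\le k$, then $s'$ is central and $\bar s\pm\bar s'=[s]\pm[s']$.*

For $u\in V-Z$, the *gadget* $D_u$ consists of the nodes $i$ of $H^*$ for which $p_i$ is central and $[p_i]=\theta_i1_u$ with $\theta_i\ne0$. It splits into $D_u^+$ and $D_u^-$ according to the sign of $\theta_i$. The gadgets are disjoint. For a node set or a square $R$, let $D(R)$ be the union of the gadgets of its nodes.

An edge of $H^*$ is *null* if its label touches only nodes of $Z$. A null edge that meets $D_u$ joins two nodes of $D_u$ with opposite $\theta$.

For $e=\{u,v\}$, an *$e$-edge* joins some $i\in D_u^+$ to some $j\in D_v^+$ with $\theta_i=\theta_j$. Its label is required to be $\theta_i$ on $e$ and 0 on all other edges meeting $V-Z$. All $e$-edges are called *plain*.

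**Lemma 10**

*At least $n/25-|Z|-1$ nodes $u$ satisfy $\sum_{i\in D_u}b_i\theta_i>0$.*

**Proof**

These sums are the entries of $\sum\mu(t)[t]$, taken over the central $t\in T$. Consider the lift of Lemma 8. By (4), an ordinary chain has either two central ends or none, and the whole class of $h$ is central. So the vector equals the total degree vector on $V-Z$ of the ordinary chains with central ends, except in at most one entry due to the exceptional chain. □

In case (I) let $B$ be the set of edges of $G$ of the form $\operatorname{supp}(\bar p_j\pm\bar h)$, where $j$ is a node of $H^*$. Then $|B|\le2|U|$. In case (II) let $B:=\emptyset$.

By Lemma 6 there is a tiling $X^0$ of $G$ with at most $12|B|/n$ edges in $B$, in which every member of $\mathcal S$ has more than 2000 lonely nodes. Discard each square of $X^0$ that contains one of the following:

- a node of $Z$ or an edge of $B$;
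- a node lying on more than $n/200$ edges of $B$;
- a node whose gadget includes an auxiliary node, possibly inside a shrunken part.

Let $V'$ be the node set of the remaining squares. Then $|V-V'|$ is $O(1+\varepsilon n)$ in case (I) and $O(1)$ in case (II).

A *near factor* arises from $X^0$ by retiling at most 2000 nodes of $V'$ with squares of $G-B$. Near factors are generic. We call a square $C$ of a near factor *closed* in a lift if $D(C)$ is closed and the lift uses there only null edges and $e$-edges with $e\in C$.

**Lemma 11**

*In every lift of a near factor $X$, all but at most two squares of $X$ in $V'$ are closed.*

**Proof**

1) Let the exceptional chain start with potential $t$. At a gadget node $i$ on this chain, (2)–(4) show that the partial sum restricts to $[t]\pm[p_i]$. The partial sums increase. So every gadget that the chain meets belongs to the node in $\operatorname{supp}[t]$ or is the last gadget met. Hence it meets at most two gadgets.

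2) Let $a$ be a non-null edge on an ordinary chain, with an end $i\in D_u$, where $u\in V'$. It suffices to show that $a$ is an $e$-edge for some $e\in X$ containing $u$.

By (4), the end potentials $t,t'$ of the chain are central. Cut the chain at $i$. On $V-Z$ the two pieces have the nonnegative degree vectors $[t]\pm[p_i]$ and $[t']\mp[p_i]$. If both vanished at $u$, both would be zero, and $a$ would be null. So the total label of the chain is positive on some edge $e=\{u,v\}\in X$.

The vector $[t]+[t']$ has at most two nonzero entries, and all $X$-neighbours of $u$ and $v$ lie in $V'$. Thus $e$ is the only edge of this label that meets $V-Z$. We may assume $[t]=\theta1_u$ and $[t']=\theta1_v$ with $\theta>0$. The partial sums restrict to $\eta_l1_e$, where $\eta_l$ increases from 0 to $\theta$.

Suppose $0<\eta_l<\theta$ for some $l$. In case (I), (2) then gives $e\in B$, which is false. In case (II) it is impossible, since $\eta_l$ is an integer and $\theta\le1$. So $a$ is the only non-null edge of the chain. Its ends have restricted potentials $\bar t$ and $\bar t'$, and it is an $e$-edge. □

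**Proposition 12**

*By deleting at most 14 disjoint squares from $V'$ one obtains a set $V_1$ with the following property. Any set of at most seven disjoint squares of $G-B$ in $V_1$ is contained in a near factor with a lift in which they are all closed. In this lift, the closed squares lying in $V_1$ cover all but at most 200 nodes of $V_1$.*

**Proof**

Consider three node-disjoint sets of at most seven disjoint squares in $V'$. They meet at most 84 squares of $X^0$. Rearrange these 84 squares so that the given ones occur, and repair the others by Lemma 5. This changes at most 252 further squares and gives a near factor. By Lemma 11, one of the three sets is entirely closed in a lift.

Hence a maximal node-disjoint family of sets lacking the property has at most two members. Delete their nodes. The last statement follows from Lemma 11, since $3\cdot56+8\le200$. □

## 6. Counting the nodes of the gadgets

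From now on, edges and squares of $G$ are taken from $G-B$ inside $V_1$. A *realization* of a square $C$ is the restriction to $D(C)$ of a lift of a near factor in which $C$ is closed. Every square has a realization.

Let $V^\circ\subseteq V_1$ with $|V^\circ|\ge0.95n$. Let $H(V^\circ)$ be the graph on $D(V^\circ)$ formed by the edges used in realizations of squares in $V^\circ$. A component is *active* if it contains a plain edge. By Lemma 10, $H(V_1)$ has an active component.

**Lemma 13**

*For each active component $\Gamma$ of $H(V^\circ)$ there is an integer $g\ge1$ with the following property. Every realization of a square $C$ in $V^\circ$ has exactly $g$ units on the $e$-edges of $\Gamma$, for every $e\in C$. Moreover,*
$$b(\Gamma\cap D_u^+)-b(\Gamma\cap D_u^-)=2g\qquad\forall u\in V^\circ.$$

**Proof**

The value $|\theta_i|$ is constant on $\Gamma$, so label weight on $e$ is proportional to the number of units on $e$-edges. By (1), applied to $\Gamma\cap D(C)$, this number is the same for all realizations of $C$.

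Let $C=\langle u,v,w,w'\rangle$ and $C'=\langle u,v,y,y'\rangle$ meet only in $e=\{u,v\}$. Choose new nodes $s,s'$ such that $C_1=\langle y,y',s,s'\rangle$ and $C_1'=\langle w,w',s,s'\rangle$ are squares. Take a lift in which $C$ and $C_1$ are closed. The squares $C'$ and $C_1'$ cover the same nodes, so by (1) the number for $C'$ is at most that for $C$. By symmetry they are equal.

Any two squares through $e$ can be compared through a third. So the number is some $g_e$ depending only on $e$. Any two edges $e,e'$ at $u$ lie in a square, which gives
$$g_e+g_{e'}=b(\Gamma\cap D_u^+)-b(\Gamma\cap D_u^-).$$
All degrees are at least 3 and the graph is connected, so $g_e$ is constant. It is positive because $\Gamma$ is active. □

We now fix a set $V_2$ and an active component $\Gamma$ of $H(V_2)$. In case (II) take $V_2=V_1$. Then $g=1$, because the labels are integral.

In case (I) start with $V_2=V_1$ and any active $\Gamma$. Suppose $Y$ is a union of at most 2002 disjoint squares in $V_2$, and $H(V_2-Y)$ has two active components inside $\Gamma$. Then replace $V_2$ by $V_2-Y$, and $\Gamma$ by the smaller of the two. The size of $\Gamma$ is at least halved, so after $O(\log n)$ steps we have:

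(5) *$V_1-V_2$ is a disjoint union of $O(\log n)$ squares, and for no such $Y$ does $H(V_2-Y)$ have two active components inside $\Gamma$.*

Call an edge $e=\{u,v\}$ in $V_2$ *loose* if the subgraph of $\Gamma$ on $D_u\cup D_v$ has a b-matching that saturates its nodes in $D_u^-\cup D_v^-$ and has more than $g$ units on $e$-edges. Otherwise call $e$ *firm*.

**Lemma 14**

*The number of firm edges is at most $\sum_{u\in V_2}|\Gamma\cap D_u^+|$.*

**Proof**

Split every node $i$ of $\Gamma$ into $b_i$ copies. By (F2), the null edges define a matroid on the copies of $\Gamma\cap D_u^+$. Let $r_u$ be its rank function.

Let $e=\{u,v\}$ be firm. By (F3) the $e$-edges have a node cover $(S_e,S_e')$ with $r_u(S_e)+r_v(S_e')=g$. Choose it minimal under inclusion. It then contains all copies of a node or none. Name the ends of $e$ so that $r_u(S_e)>0$. Assign to $e$ a node whose copies lie in $S_e$ and have positive rank.

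In any realization of a square through $e$, the $g$ units on $e$-edges have independent ends and are covered by $(S_e,S_e')$. So exactly $r_u(S_e)$ of them end in $S_e$.

Suppose two edges $e\ne e'$ are assigned nodes of the same gadget $D_u$. Take a realization of a square through both. The ends in $D_u^+$ of all its plain edges form an independent set, and therefore
$$r_u(S_e\cup S_{e'})\ge r_u(S_e)+r_u(S_{e'}).$$
By submodularity, $r_u(S_e\cap S_{e'})=0$. Hence the two assigned nodes are different. □

**Lemma 15**

*a) In case (II), at most $n$ edges are loose.*

*b) In case (I), at least $n^2/5$ edges are firm.*

**Proof**

a) As $g=1$, Lemma 13 shows that a b-matching witnessing looseness is perfect on $\Gamma\cap(D_u\cup D_v)$ and has two units on $e$-edges. Two disjoint loose edges lie in a square $C$. Their two b-matchings contradict (1) for $\Gamma\cap D(C)$. So the loose edges pairwise intersect.

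b) For each end $i$ of a plain edge of $\Gamma$, fix a square $C(i)$ in $V_2$ that has a realization with a plain edge at $i$. Say that $w$ *depends on* $u$ if $u$ lies on $C(i)$ for some $i\in D_w$. There are at most $4|U|$ such pairs. So all but $O(\varepsilon n)$ nodes have at most $n/100$ dependents.

For small $\varepsilon$, at least $n^2/5$ edges in $V_2$ join two nodes with at most $n/100$ dependents. Suppose that one of these edges, $e=\{u,v\}$, is loose.

1) Choose a square $C=\langle u,v,w',w\rangle$ in $V_2$ such that $w$ and $w'$ depend on neither $u$ nor $v$. Take a realization of $C$, and restrict it to the edges of $\Gamma$ inside $D_u\cup D_v$.

Since $e$ is loose, this is not a largest b-matching of that bipartite graph. So it has an augmenting path, which necessarily runs from $D_u^+$ to $D_v^+$. Augmenting adds one unit on $e$-edges.

The two ends of the path are joined, by plain edges of the realization, to nodes $i\in D_w^+$ and $i'\in D_{w'}^+$. Subtract one unit on each of these two edges. The total change $\xi$ has degree $-1$ at $i$ and $i'$ and degree 0 elsewhere. It is negative only on edges of the realization. The squares $C(i)$ and $C(i')$ avoid $u$ and $v$.

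2) Apply Proposition 12 to $C$ and at most six further squares that cover the other nodes of $C(i)$ and $C(i')$. Let $R_1$ be the node set of the closed squares in $V_1$.

By (5), $R_1-V_2$ consists of disjoint squares and at most 600 other nodes. Cover each of these nodes by a square, using three new nodes of $R_1\cap V_2$ outside $C$, $C(i)$ and $C(i')$. Let $R$ be the rest of $R_1\cap V_2$. Then $|V_2-R|\le2000$.

The set $R_1-R$ is tiled, and by Lemma 5 the set $R$ has a tiling containing $C$. Keep the lift on $D(C)$, and use realizations of the other squares of these tilings on the rest of $D(R_1)$. This gives a point of $\Phi$ with $\pi_e=1$ in which $\Gamma\cap D(R)$ is closed.

By (1), no perfect b-matching of $\Gamma\cap D(R)$ has more than $g$ units on $e$-edges. Since $\Gamma$ is bipartite, (F1) extends this to fractional perfect b-matchings using edges of $\Gamma$.

3) Let $y^*$ be the average, restricted to $\Gamma$, over all tilings of $R$ that contain $e$ and all choices of realizations. It has $g$ units on $e$-edges. By Lemma 5 it is positive on all edges of $\Gamma$ used by realizations of $C$, or of squares in $R-\{u,v\}$.

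Cover $(V_2-R)\cup\{u,v\}$ by at most 2002 disjoint squares of $V_2$ that avoid $C(i)$ and $C(i')$. Call their union $Y$. By (5), $H(V_2-Y)$ contains a path from $i$ to $i'$. This path has odd length and contains no $e$-edge, and $y^*$ is positive on it.

Let $\xi'$ take the values $1,-1,\dots,1$ along the path. For small $\eta>0$, the vector $y^*+\eta(\xi+\xi')$ is a fractional perfect b-matching with $g+\eta$ units on $e$-edges. This contradicts 2). □

We return to the notation of Section 1.

**Theorem 16**

*There are constants $c,c'>0$ with the following property. Let $H=[U,A]$ be a simple graph, let $b$ be a vector of positive integers, and let $\tilde Q^n_{2M}$ be an affine image of a face of $P(H,b)$, where $n\ge3$.*

*a) Then $|U|\ge cn^2$.*

*b) If the reduction is subtraction-free, then*
$$|U|\ge\binom n2-c'n\qquad\text{and}\qquad b(U)\ge n^2-c'n.$$

**Proof**

We may assume that $n$ is large.

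a) In case (I), Lemmas 14 and 15 give at least $n^2/5$ nodes, with $n$ as in Section 3. For small $\varepsilon$ this contradicts $|U|=O(\varepsilon n^2)$.

b) We may assume case (II). There $|V_2|=n-O(1)$, so by Lemmas 14 and 15 the sets $\Gamma\cap D_u^+$ contain $\binom n2-O(n)$ nodes. By Lemma 13, the sets $\Gamma\cap D_u^-$ have the same total b-value up to $2n$. All these nodes stand for disjoint sets of original, non-auxiliary nodes, and shrinking does not increase $b$. □

By Proposition 1, the order of magnitude in a) and both leading terms in b) are best possible. We do not know whether the bounds of b) hold for all affine maps. Some restriction on parallel edges is necessary, since two nodes joined by one edge for each 2-matching would give a reduction.

The proof uses none of Edmonds's 2-matching constraints for $\tilde Q^n_{2M}$. The quadratic cost is caused by the trivial facets $x_e\le1$. Without the capacities, the convex hull of the integral solutions is Pulleyblank's polytope $P(K_n,2)$, which needs only $n$ nodes.
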